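# Directional minimal time functions and almost sure exact penalization of cone constraints

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C48, 49K40, 90C29, 46G12

**Keywords:** Exact penalization; Directional minimal time function; Cone with empty interior; Generic calmness; Gaussian measure; Pareto efficiency

## Abstract

We study nonconvex problems with a constraint $g(x)\le y$, where $y$ is random and the order is given by a closed convex cone, possibly with empty interior, in a separable Banach space. Among the penalization terms that charge for the cheapest positive relaxation of the constraint, we determine those that are almost surely exact for every problem with Borel data and an objective bounded below. A term has this property for some distribution of $y$ if and only if it dominates a truncated directional minimal time function. It has the property for a given Gaussian distribution if and only if the direction can be taken in the Cameron–Martin space. For positively homogeneous terms we also characterize the property for an arbitrary distribution and compute, in the Gaussian case, the worst-case probability that a given penalty parameter is too small. An application to strong Pareto minima is included.

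## 1. Introduction

An exact penalization replaces a constraint by a term added to the objective, without changing the optimal value. The model result is Clarke's principle [1, Proposition 2.4.3], which uses the distance function and was carried over to vector problems by Ye [2]. Apetrii, Durea and Strugariu [3] proposed using the directional minimal time function of Nam and Zălinescu [4] instead, with particular attention to ordering cones with empty interior. Their term is hybrid: at an infeasible point it may be finite or infinite. This raises two questions. What does such a term achieve that a continuous one cannot? Is there a smaller term that does as well?

We answer both for exactness under almost every perturbation of a cone constraint $g(x)\le y$. Clarke proved that a problem with finitely many inequalities is calm for almost every right-hand side $y$, with no convexity and no constraint qualification [5], [1, Section 6.4]. Calmness is equivalent to exactness of the distance penalty [6]. For cones with nonempty interior, the corresponding fact follows from the theory of cone-monotone functions of Borwein, Burke and Lewis [7]; see also [8]. For definable programs, perturbations along one positive direction are studied in [9].

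The positive cones of $\ell^r$ and $L^r(0,1)$, $1\le r<\infty$, have empty interior, and the examples in [7,10] show that the differentiability theory breaks down for such cones. To our knowledge, it has not been determined which penalties remain exact almost everywhere.

Our main result, Theorem 3.3, says that they are precisely those that dominate a truncated directional minimal time function. It holds for every closed convex cone in a separable Banach space, and exactness is required for all problems with Borel data and an objective bounded below. The term must charge for the cheapest positive relaxation of the constraint, in the sense of (2.2), but it need not be convex, continuous or homogeneous. For each such term there is a dichotomy.

- If it dominates a truncated minimal time function in a positive direction $e$, then for every problem it is exact at almost every feasible point of every line parallel to $e$.
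- Otherwise, for every probability distribution of $y$, there is a problem with a bounded continuous objective for which it is almost never exact.

For a prescribed Gaussian distribution the same dichotomy between almost sure exactness and almost sure failure holds, with $e$ restricted to the Cameron–Martin space. In particular, when the cone has empty interior, the discontinuity of the term of [3] cannot be avoided.

For positively homogeneous terms we go further. Theorem 4.1 gives the exact worst-case Gaussian probability that a given parameter is too small, over objectives of oscillation at most one. Theorem 4.2 characterizes almost sure exactness for every probability measure. Both answers depend on the term only through the directional minimal time functions that it dominates.

The sufficiency of a direction rests on the classical monotonicity argument behind Clarke's theorem. The contribution of this paper lies in the converse statements, whose proofs borrow two ideas. The random function in Lemma 3.2 is a Poisson construction of the kind used for max-stable processes [11], and it is close in spirit to Talagrand's random increasing sets [12]. The function $w$ in the proof of Theorem 4.2 adapts the width functions used in converses of Rademacher's theorem [13–15].

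Section 2 fixes the framework and treats penalization along one direction. Section 3 proves the characterization, and Section 4 deals with homogeneous terms. Section 5 derives optimality conditions for strong Pareto minima.

Throughout, $Y$ is a real separable Banach space and $K\subset Y$ is a closed convex cone with dual cone $K^+\subset Y^*$. We write $z\le z'$ when $z'-z\in K$, and monotonicity on $Y$ refers to this relation. The space $\mathbb R^N$ is ordered coordinatewise. We write $|I|$ for the Lebesgue measure of $I\subset\mathbb R$, $\sigma_Q(\nu):=\sup_Q\nu$ for a support function, and $[a]_\varepsilon:=\max\{-\varepsilon,\min\{a,\varepsilon\}\}$ for a truncation.

## 2. Penalization along a direction

The directional minimal time function of a closed set $\Omega$ is
$$T_u(x,\Omega):=\inf\{t\ge0\mid x+tu\in\Omega\},\qquad \inf\emptyset=+\infty.$$
For $e\in K$ we put
$$\tau_e(z):=T_{-e}(z,-K)=\inf\{t\ge 0\mid z\le te\}.\tag{2.1}$$
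This function is sublinear and nondecreasing, and $z\le te$ for every real $t\ge\tau_e(z)$. We allow $e=0$, which gives the indicator function of $-K$.

A *problem* is a triple $(M,s,g)$, where $M$ is a nonempty closed subset of a separable Banach space, $s:M\to\mathbb R$ is Borel and bounded below, and $g:M\to Y$ is Borel. It defines the family
$$(\mathcal P_y)\qquad \min s(x)\quad\text{such that } x\in M,\ g(x)\le y.$$
The optimal value $v(y)\in\mathbb R\cup\{+\infty\}$ is nonincreasing in $y$. Each set $\{v<r\}$ is the projection of a Borel set, so $v$ is universally measurable [16, Theorem 21.10].

**Definition 2.1.** A *penalization term* is a function $p:Y\to[0,\infty]$ such that $p(0)=0$ and
$$p(z)=\inf\{p(k)\mid k\in K,\ z\le k\}\qquad(z\in Y).\tag{2.2}$$
Given a problem and a point $y$ with $v(y)<\infty$, the term is *exact at $y$ with parameter* $\rho>0$ if
$$s(x)+\rho\,p(g(x)-y)\ge v(y)\qquad\text{for all }x\in M.$$
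It is *exact at $y$* if this holds for some $\rho$. For a Borel probability measure $\mu$ on $Y$, the term is *$\mu$-exact* if, for every problem, it is exact at $\mu$-almost every $y$ with $v(y)<\infty$.

A penalization term vanishes on $-K$, so exactness means that the penalized problem has the value $v(y)$. If $p>0$ outside $-K$, then for every larger parameter the two problems also have the same solutions.

The functions $\tau_e$ satisfy (2.2), and so does
$$p_0(z):=\inf\{\|k\|\mid k\in K,\ z\le k\}.$$
In a Banach lattice, $p_0(z)=\|z^+\|=d(z,-K)$, and (2.2) says exactly that $p$ is a nondecreasing function of the violation $z^+$.

All our counterexamples have the form $(Y,s,\mathrm{id})$, with $s$ bounded, Borel and nonincreasing. Then $v=s$, and $p$ fails to be exact at $y$ with parameter $\rho$ as soon as
$$s(y+k)+\rho\,p(k)<s(y)\quad\text{for some }k\in K.\tag{2.3}$$

We use two standard facts about a Gaussian measure $\gamma$ on $Y$ with Cameron–Martin space $H$; see [17, Chapters 2 and 3]. Here $Z$ is a standard normal variable.

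**(G1)** The closed unit ball $D_H$ of $H$ is compact in $Y$, and $\sigma_{D_H}(\nu)$ is the standard deviation of $\nu\in Y^*$ under $\gamma$.

**(G2)** If $e\in H\setminus\{0\}$, then $\gamma$ is the law of $y'+Ze/\|e\|_H$, where $y'$ is a random vector independent of $Z$.

Put $\Psi(a):=\mathbb P(|Z|\le a)$ for $a\in[0,\infty]$. A universally measurable set $E\subset Y$ is called *$e$-null* if $|\{t\mid y+te\in E\}|=0$ for every $y$. Such a set is null for the law of $Ze$. By (G2), it is also null for every Gaussian measure with $e\in H$.

The next lemma is a form of F. Riesz's rising sun inequality.

**Lemma 2.2.** *Let $\varphi$ be a real nonincreasing function on an interval $J$ unbounded to the right, with $\sup\varphi-\inf\varphi\le\omega$, and let $\rho>0$. Then the set*
$$A:=\{t\in J\mid \varphi(t+r)<\varphi(t)-\rho r\text{ for some }r>0\}$$
*satisfies $|A|\le\omega/\rho$.*

**Proof.** Rational values of $r$ suffice, so $A$ is Borel. Since $\varphi$ has only countably many discontinuities, it is enough to estimate a nonempty compact set $C\subset A$ consisting of continuity points.

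By continuity and compactness, there is $r_0>0$ such that every $t\in C$ has an admissible $r\ge r_0$. Start at $t_1:=\min C$. Given $t_i$, choose an admissible $r_i\ge r_0$, and let $t_{i+1}$ be the first point of $C\cap[t_i+r_i,\infty)$. The process stops, and the disjoint intervals $[t_i,t_i+r_i)$ cover $C$. Hence
$$\rho|C|\le\sum_i\big(\varphi(t_i)-\varphi(t_i+r_i)\big)\le\omega.\qquad\square$$

**Theorem 2.3.** *Let $e\in K$ and let $(M,s,g)$ be a problem.*

*(i) There is an $e$-null set $E$ such that every penalization term $p$ satisfying $p\ge\min\{\delta,\tau_e\}$ for some $\delta>0$ is exact at every $y\notin E$ with $v(y)<\infty$.*

*(ii) Suppose that $\sup s-\inf s\le1$ and that $\gamma$ is Gaussian with $e\in H$. Let $E_\rho$ be the set of points $y$ with $v(y)<\infty$ at which $\tau_e$ is not exact with parameter $\rho$. Then $\gamma(E_\rho)\le\Psi(\|e\|_H/(2\rho))$.*

**Proof.** By (2.1),
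$$E_\rho=\{y\mid v(y)<\infty,\ v(y+re)<v(y)-\rho r\text{ for some rational }r>0\}.$$
This set is universally measurable. It is empty if $e=0$, so assume $e\ne0$.

Put $E:=\bigcap_{n\ge1}E_n$, fix $y$, and let $\varphi(t):=v(y+te)$. The set $\{\varphi<\infty\}$ is a countable union of half-lines on which $\varphi$ is bounded. Lemma 2.2, applied on each of them with $\rho\to\infty$, shows that $E$ is $e$-null.

If $y\notin E$ and $v(y)<\infty$, then $\tau_e$ is exact at $y$ with some parameter $\rho$. Enlarge $\rho$ so that $\rho\delta\ge v(y)-\inf s$. The exactness inequality then holds for $\min\{\delta,\tau_e\}$, which proves (i).

In case (ii), Lemma 2.2 gives $|\{t\mid y'+te/\|e\|_H\in E_\rho\}|\le\|e\|_H/\rho$ for every $y'$. Among the sets of a given length, the centered interval has the largest standard normal probability. Now apply (G2) and Fubini's theorem. $\square$

**Remark 2.4.** The geometric constraints of [3] are covered when the direction is a recession direction. Let $\Omega\subset Y$ be nonempty and closed, with $\Omega+\mathbb R_+u\subset\Omega$. Take $e:=-u$, $K:=\mathbb R_+e$, $M:=Y\times\Omega$ and $g(x,x'):=x-x'$. Then
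$$\inf_{x'\in\Omega}\tau_e(g(x,x')-y)=T_u(x,y+\Omega).$$
Thus, for any Borel objective bounded below, $T_u(\cdot,y+\Omega)$ is an exact penalty for the constraint $x\in y+\Omega$, except for a $u$-null set of translations $y$. No Lipschitz condition is needed.

## 3. The almost surely exact terms

To prove the converse of Theorem 2.3, we first express the absence of a dominating direction by finitely many positive functionals.

**Lemma 3.1.** *Let $Q\subset Y$ be nonempty, compact, convex and symmetric, and let $B\subset K$ have no upper bound in $Q$. Then there are $b_1,\dots,b_N\in B$ and $\nu_1,\dots,\nu_N\in K^+$ such that*
$$\nu_j(b_j)>0\ \text{ for all }j,\qquad \sum_j\nu_j(b_j)=1,\tag{3.1}$$
*and $\nu:=\sum_j\nu_j$ satisfies $\sigma_Q(\nu)<1$.*

**Proof.** The compact sets $Q\cap(b+K)$, $b\in B$, have empty intersection, so finitely many of them already do. For the corresponding $b_1,\dots,b_N$, the compact convex set $\{(e-b_1,\dots,e-b_N)\mid e\in Q\}$ misses the closed convex cone $K^N$. Strict separation gives $\nu_j\in K^+$ with
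$$0\le\sigma_Q\Big(\sum_j\nu_j\Big)<\sum_j\nu_j(b_j).$$

Fix $i$ with $\nu_i(b_i)>0$. Whenever $\nu_j(b_j)=0$, add $\nu_j$ to $\nu_i$ and discard the index $j$. This leaves the sum of the functionals unchanged and, since $b_i\in K$, does not decrease the right-hand side. Finally, normalize. $\square$

Next we build a monotone function that stays close to $\nu$ and yet, at a typical point, grows at unit rate along one of the vectors $b_j$. The estimates must not depend on $N$.

**Lemma 3.2.** *Let $b_j\in K$ and $\nu_j\in K^+$ satisfy (3.1), let $\nu:=\sum_j\nu_j$, and let $\theta>0$. There is a random function $W:Y\to\mathbb R$, almost surely Lipschitz and nondecreasing, with the following property. For every $y\in Y$ there are standard exponential variables $\xi,\eta$ such that, almost surely,*
$$W(y)=\nu(y)+\theta\log\xi\tag{3.2}$$
*and, for some index $j$,*
$$W(y+tb_j)\ge W(y)+\min\{t,\theta\eta\}\qquad\text{for all }t\ge0.\tag{3.3}$$

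**Proof.** Put $\beta_j:=\nu_j(b_j)$. Let $\Pi$ be a Poisson point process on $\mathbb R^N$ with intensity $\theta^{-N}\exp(-\sum_jc_j/\theta)\,dc$, and define
$$w_c(y):=\max_{j}\frac{\nu_j(y)-c_j}{\beta_j},\qquad W(y):=\inf_{c\in\Pi}w_c(y).$$
The functions $w_c$ are nondecreasing and have a common Lipschitz constant.

Fix $y$. For $a\in\mathbb R$, the set $\{c\mid w_c(y)\le a\}$ is the orthant $\{c\mid c_j\ge\nu_j(y)-a\beta_j\text{ for all }j\}$. Since $\sum_j\beta_j=1$, its intensity measure is $\exp((a-\nu(y))/\theta)$. By the mapping theorem [18, Section 2.3], the numbers
$$\exp\big((w_c(y)-\nu(y))/\theta\big),\qquad c\in\Pi,$$
form a Poisson process of rate one on $(0,\infty)$.

Let $\xi<\xi'$ be its first two points. Then $\xi$ is standard exponential and $\xi/\xi'$ is uniform on $(0,1)$, so $\eta:=\log(\xi'/\xi)$ is standard exponential. This proves (3.2). Taking $y=0$ shows that $W$ is almost surely finite at one point, hence finite and Lipschitz on $Y$.

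Let $\bar c\in\Pi$ attain the infimum at $y$, and let $j$ attain the maximum in $w_{\bar c}(y)$. For $t\ge0$ we have $w_{\bar c}(y+tb_j)\ge W(y)+t$. For every other $c\in\Pi$, monotonicity gives
$$w_c(y+tb_j)\ge w_c(y)\ge W(y)+\theta\eta.$$
Together these inequalities give (3.3). $\square$

Since $W$ is continuous in $y$, it is jointly measurable in $(\Pi,y)$, and Fubini's theorem applies to it.

**Theorem 3.3.** *Let $p$ be a penalization term, and consider the condition*
$$p\ge\min\{\delta,\tau_e\}\quad\text{on }Y,\ \text{ for some }\delta>0.\tag{3.4}$$

*(i) The term $p$ is $\mu$-exact for some Borel probability measure $\mu$ if and only if (3.4) holds for some $e\in K$.*

*(ii) Let $\gamma$ be a Gaussian measure with Cameron–Martin space $H$. Then $p$ is $\gamma$-exact if and only if (3.4) holds for some $e\in K\cap H$.*

*(iii) Suppose either that (3.4) fails for all $e\in K$ and $\mu$ is any Borel probability measure, or that (3.4) fails for all $e\in K\cap H$ and $\mu=\gamma$. Then there is a bounded, continuous, nonincreasing $s:Y\to\mathbb R$ such that, for the problem $(Y,s,\mathrm{id})$, the term $p$ fails to be exact at $\mu$-almost every $y$.*

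**Proof.** Sufficiency in (i) and (ii) follows from Theorem 2.3; in (i), take for $\mu$ the law of $Ze$. Necessity follows from (iii), which we now prove.

*Step 1: a compact set controlling the measure.* There are $y_0\in Y$ and a compact, convex, symmetric set $Q$ with the following property: for every $\varepsilon>0$ there is $r>0$ such that
$$\mu\{y\mid |\nu(y-y_0)|>r\,\sigma_Q(\nu)\}\le\varepsilon\qquad\text{for all }\nu\in Y^*.\tag{3.5}$$

In the Gaussian case, let $y_0$ be the mean and $Q:=D_H$, and use (G1) and Chebyshev's inequality.

In the general case, choose nonempty compact sets $C_n$ with $\mu(C_n)\ge1-1/n$, and numbers $a_n>0$ such that $a_nC_n$ lies in the ball of radius $1/n$ about $0$. The set $\{0\}\cup\bigcup_na_nC_n$ is compact, hence so is its closed absolutely convex hull $Q$. On $C_n$ we have $|\nu|\le\sigma_Q(\nu)/a_n$. This gives (3.5) with $y_0=0$.

In both cases, (3.4) fails for every $e\in K\cap RQ$ and every $R>0$.

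*Step 2: unbounded sets of relaxations.* For $\delta>0$ put
$$B_\delta:=\{k/t\mid k\in K,\ p(k)<t\le\delta\}.$$
We claim that $B_\delta$ has no upper bound in any set $RQ$.

Suppose that $e$ is such a bound. Then $e\in K$, because $0\in B_\delta$. If $k\in K$ and $p(k)<\delta$, then $k\le te$ for all $t\in(p(k),\delta]$, so $\tau_e(k)\le p(k)$. Hence $p\ge\min\{\delta,\tau_e\}$ on $K$. By (2.2) and the monotonicity of $\tau_e$, the inequality extends to $Y$, a contradiction.

*Step 3: one scale.* Fix $\varepsilon>0$. We construct a continuous nondecreasing function $V:Y\to[-\varepsilon,\varepsilon]$ such that, outside a set of $\mu$-measure at most $3\varepsilon$, every $y$ admits $k\in K$ and a real $t>p(k)$ with
$$V(y+k)\ge V(y)+t.\tag{3.6}$$

Let $\xi,\eta$ be standard exponential variables. First choose $\theta>0$ with $\mathbb P(\theta|\log\xi|>\varepsilon/4)\le\varepsilon$. Then choose $\delta\in(0,\varepsilon/2]$ with $\mathbb P(\theta\eta<\delta)\le\varepsilon$. Take $r$ from (3.5), and apply Lemma 3.1 to $B_\delta$ and $(4r/\varepsilon)Q$. We obtain vectors $b_j=k_j/t_j$, where $p(k_j)<t_j\le\delta$, and functionals $\nu_j$ whose sum $\nu$ satisfies
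$$\mu\{y\mid|\nu(y-y_0)|>\varepsilon/4\}\le\varepsilon.$$

Let $W$ be given by Lemma 3.2, and let $y$ have law $\mu$ independently of $\Pi$. By (3.2) and (3.3), with probability at least $1-3\varepsilon$,
$$|W(y)-\nu(y_0)|\le\varepsilon/2\quad\text{and}\quad W(y+k_j)\ge W(y)+t_j\ \text{ for some }j.\tag{3.7}$$
By Fubini's theorem, there is a continuous nondecreasing realization of $W$ for which (3.7) holds on a set of $\mu$-measure at least $1-3\varepsilon$. Put $V:=[W-\nu(y_0)]_\varepsilon$. Since $t_j\le\varepsilon/2$, (3.7) implies (3.6) with $k=k_j$ and $t=t_j$.

*Step 4: summation.* Let $V_n$ be the function of Step 3 for $\varepsilon=2^{-n}$, and put
$$s:=-\sum_{n\ge1}nV_n.$$
The series converges uniformly, so $s$ is bounded, continuous and nonincreasing.

By the Borel–Cantelli lemma, for $\mu$-almost every $y$ and all large $n$ there are $k\in K$ and $t>p(k)$ with $V_n(y+k)\ge V_n(y)+t$. None of the other functions $V_i$ decreases from $y$ to $y+k$. Therefore
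$$s(y+k)+n\,p(k)\le s(y)-nt+n\,p(k)<s(y).$$
By (2.3), no parameter makes $p$ exact at $y$. $\square$

**Corollary 3.4.** *Suppose that $\operatorname{int}K=\emptyset$, and let $p$ be a penalization term that is $\mu$-exact for some $\mu$. Then $\inf_{t>0}p(tz)>0$ for some $z\in Y$. In particular, $p$ is discontinuous at $0$, and it takes the value $+\infty$ if it is positively homogeneous.*

**Proof.** Take $e$ and $\delta$ from (3.4). The closed sets $ne-K$ are nowhere dense, so by Baire's theorem some $z$ belongs to none of them. Then $\tau_e(tz)=\infty$, and hence $p(tz)\ge\delta$, for all $t>0$. $\square$

If $K-K=Y$, then $p_0$ is finite, positively homogeneous and at least $d(\cdot,-K)$. Thus, for a generating cone with empty interior, the distance penalty is not almost surely exact for any distribution of the right-hand side.

**Example 3.5.** Let $Y=\ell^r$, $1\le r<\infty$, with its positive cone. Let $\gamma$ be the law of independent centered normal coordinates with standard deviations $\sigma_i>0$, where $(\sigma_i)\in\ell^r$. For weights $a_i>0$ and $q\in[1,\infty]$, put
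$$p(z):=\|(z_i^+/a_i)_i\|_q.$$
Testing on the coordinate vectors shows that (3.4) forces $e_i\ge a_i$ for all $i$. Conversely, these inequalities give $p\ge\tau_e$. Since $H=\{h\mid\sum_i h_i^2/\sigma_i^2<\infty\}$, we obtain
$$p\text{ is }\gamma\text{-exact}\iff\sum_i a_i^2/\sigma_i^2<\infty,$$
whatever the value of $q$. Even the Cameron–Martin norm of the violation ($a_i=\sigma_i$, $q=2$) is too small.

**Remark 3.6.** The counterexample in Theorem 3.3(iii) can be given a linear objective and a linear constraint map. Take for $M$ the graph of $s$ in $Y\times\mathbb R$, which is closed, and use the two coordinate projections. Convexity of $M$ is not claimed, and the theorem does not classify the terms that are almost surely exact for convex problems only.

## 4. Positively homogeneous terms

In this section $p$ is a penalization term with $p(tz)=tp(z)$ for all $t>0$ and $z\in Y$. Put
$$B:=\{k\in K\mid p(k)<1\},\qquad U(p):=\{e\in K\mid p\ge\tau_e\}.$$

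The set $U(p)$ is exactly the set of upper bounds of $B$. Indeed, if $p\ge\tau_e$ and $k\in B$, then $\tau_e(k)<1$, so $k\le e$. Conversely, an upper bound $e$ belongs to $K$ and satisfies $k\le te$ whenever $k\in K$ and $p(k)<t$. Thus $p\ge\tau_e$ on $K$, and on $Y$ by (2.2).

The first result shows that, in the worst case, $p$ does no better than the best directional minimal time function below it.

**Theorem 4.1.** *Let $p$ be a positively homogeneous penalization term, $\gamma$ a Gaussian measure, and $\rho>0$. Put*
$$\kappa:=\inf\{\|e\|_H\mid e\in U(p)\cap H\}\in[0,\infty].$$
*Then*
$$\sup\ \gamma^*\{y\mid v(y)<\infty,\ p\text{ is not exact at }y\text{ with parameter }\rho\}=\Psi\Big(\frac{\kappa}{2\rho}\Big),$$
*where $\gamma^*$ is outer measure and the supremum is over all problems with $\sup s-\inf s\le1$.*

**Proof.** The inequality $\le$ is trivial if $\kappa=\infty$. Otherwise it follows from Theorem 2.3(ii), applied to each $e\in U(p)\cap H$.

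For the opposite inequality we may assume $\kappa>0$. Let $0<R<\kappa$, and let $y_0$ be the mean of $\gamma$. Apply Lemma 3.1 to $B$ and $RD_H$. By (G1), the resulting functional $\nu$ has standard deviation $\sigma<1/R$. Take $W$ from Lemma 3.2 and put
$$s:=-\big[\rho\,(W-\nu(y_0))\big]_{1/2}.$$
This random objective is continuous and nonincreasing, and its oscillation is at most one.

Fix $y$. Almost surely on the event $|W(y)-\nu(y_0)|<1/(2\rho)$, (3.3) gives an index $j$ and a small rational $t>0$ with
$$s(y+tb_j)\le s(y)-\rho t<s(y)-\rho\,p(tb_j).$$
This is (2.3). By (3.2) and Fubini's theorem, the supremum in the statement is at least
$$\mathbb P\big(|\sigma Z+\theta\log\xi|<1/(2\rho)\big),$$
where $Z$ is standard normal and $\xi$ is standard exponential. As $\theta\downarrow0$, this tends to $\mathbb P(\sigma|Z|<1/(2\rho))\ge\Psi(R/(2\rho))$. Now let $R\uparrow\kappa$. $\square$

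For a general measure, lines have to be replaced by paths whose direction may vary within $U(p)$. A *$p$-path in $C\subset Y$* is a map $c:I\to C$, defined on a compact set $I\subset\mathbb R$ with $|I|>0$, such that
$$\frac{c(t')-c(t)}{t'-t}\in U(p)\qquad\text{for all }t<t'\text{ in }I.$$
No continuity is required. The condition in the next theorem is an order-theoretic counterpart of the existence of an Alberti representation [14,15].

**Theorem 4.2.** *Let $p$ be a positively homogeneous penalization term and $\mu$ a Borel probability measure on $Y$. Then $p$ is $\mu$-exact if and only if every compact set of positive $\mu$-measure contains a $p$-path.*

**Proof.** *Sufficiency.* Fix a problem. Let $F$ be the set of points $y$ with $v(y)<\infty$ such that, for every $n$, there are $x\in M$, $t>0$ and $k\in\overline B$ with
$$g(x)\le y+tk,\qquad s(x)+nt<v(y).$$
By (2.2) and homogeneity, $F$ contains all points at which $p$ is not exact. Inserting a rational number in the last inequality shows that $F$ belongs to the $\sigma$-algebra generated by the analytic sets. Thus $F$ is universally measurable.

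Suppose that $\mu(F)>0$. By inner regularity there is a $p$-path $c:I\to F$. The function $\varphi:=v\circ c$ is finite and nonincreasing, so it has a nonincreasing extension to the convex hull of $I$. By Lebesgue's theorems, this extension is differentiable at some density point $t_0\in I$.

Consequently there is $L$ such that, for every small $t>0$, some $t'\in I\cap[t_0+t,t_0+2t]$ satisfies $\varphi(t')\ge\varphi(t_0)-Lt$. Every element of $U(p)$ is an upper bound of $\overline B\subset K$, so $c(t_0)+tk\le c(t')$ for all $k\in\overline B$. Hence
$$v(c(t_0)+tk)\ge v(c(t_0))-Lt\qquad(k\in\overline B).$$
Since $v$ is bounded below, this holds for all $t>0$ after enlarging $L$. That contradicts $c(t_0)\in F$.

*Necessity.* Let $C$ be a compact set with $\mu(C)>0$ that contains no $p$-path. We construct a problem for which exactness fails almost everywhere on $C$.

*Step 1: coordinates.* There are sequences $\nu_j\in K^+$ and $b_j\in B$ such that
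$$\nu_j(b_j)=1,\qquad U(p)=\{e\mid\nu_j(e)\ge1\text{ for all }j\}.\tag{4.1}$$

To see this, note that $0\notin U(p)$, since otherwise constant maps would be $p$-paths. Thus $\nu_0(b_0)>0$ for some $b_0\in B$ and $\nu_0\in K^+$. If $e\notin U(p)$, separation gives $b\in B$ and $\nu\in K^+$ with $\nu(e)<\nu(b)$. If $\nu(b)=0$, replace $(\nu,b)$ by $(\nu+\varepsilon\nu_0,b_0)$ with $\varepsilon>0$ small. In either case we can normalize to $\nu(e)<1=\nu(b)$.

The resulting open half-spaces $\{\nu<1\}$ miss $U(p)$ and cover its complement. Countably many of them suffice, which proves (4.1).

*Step 2: chains are short.* Put $\pi_N:=(\nu_1,\dots,\nu_N)$, and let $G_N$ be the open $1/N$-neighborhood of $\pi_N(C)$ in the maximum norm. Write $\mathbf 1_j$ for the coordinate vectors of $\mathbb R^N$ and $\mathbf 1$ for their sum. A *chain* is a map $c:I\to G_N$, with $I\subset\mathbb R$ compact, such that
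$$c(t')-c(t)\ge(t'-t)\mathbf 1\qquad\text{for all }t<t'\text{ in }I.$$
Let $\omega_N$ be the supremum of $|I|$ over all chains. We claim that $\omega_N\to0$.

Otherwise, along a subsequence, there are chains $c_N:I_N\to G_N$ with $|I_N|\ge a>0$. The first coordinate is bounded on $G_N$ uniformly in $N$, so after translation all the sets $I_N$ lie in one interval $[0,L]$. For $t\in I_N$, choose $y_N(t)\in C$ with $\|\pi_Ny_N(t)-c_N(t)\|_\infty<1/N$.

Along a further subsequence, the closures of the graphs of $y_N$ converge in the Hausdorff metric to a compact set $\Gamma\subset[0,L]\times C$. Its projection $I$ on $[0,L]$ is the Hausdorff limit of the sets $I_N$, so $|I|\ge a$. If $(t,y),(t',y')\in\Gamma$ and $t<t'$, passage to the limit gives $\nu_j(y'-y)\ge t'-t$ for every $j$. By (4.1), any selection of $\Gamma$ over $I$ is a $p$-path in $C$. This contradiction proves the claim.

*Step 3: a small function with a definite slope.* Fix $n\ge1$, and choose $N$ with $\omega_N\le2^{-n}$. For $u\in\mathbb R^N$ define
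$$w(u):=\sup\{|I|\mid c:I\to G_N\text{ is a chain and }c(t)\le u\text{ for all }t\in I\},$$
the empty chain being allowed. Then $0\le w\le2^{-n}$, and $w$ is nondecreasing, hence Lebesgue measurable. If the segment from $u$ to $u+t\mathbf 1$ lies in $G_N$, it can be appended to any chain below $u$. In that case $w(u+t\mathbf 1)\ge w(u)+t$.

Let $\tilde w$ be the convolution of $w$ with a smooth probability density supported in $\{\|u\|_\infty\le1/(2N)\}$. It is nondecreasing, takes values in $[0,2^{-n}]$, has bounded second derivatives, and satisfies $\sum_j\partial_j\tilde w\ge1$ on $\pi_N(C)$. Put
$$d_j(u):=\max\{\partial_j\tilde w(u)-1/(2N),\,0\}.$$
Then $\sum_jd_j\ge1/2$ on $\pi_N(C)$. Moreover, for a sufficiently small $h>0$,
$$\tilde w(q+h\mathbf 1_j)-\tilde w(q)\ge h\,d_j(u)\qquad\text{whenever }\|q-u\|_\infty\le h.\tag{4.2}$$

*Step 4: concentrating the slope in one coordinate.* Let $\zeta$ be uniformly distributed in $[0,1)^N$. Taking integer parts coordinatewise, define
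$$q(u):=h\lfloor u/h+\zeta\rfloor,\qquad V_n:=\tilde w\circ q\circ\pi_N.$$
The function $V_n$ is Borel and nondecreasing, with values in $[0,2^{-n}]$.

Fix $y\in C$ and put $u:=\pi_Ny$. The numbers
$$r_j:=\lfloor u_j/h+\zeta_j\rfloor+1-(u_j/h+\zeta_j)$$
are independent and uniform on $(0,1]$. For $t:=hr_j$ we have $\pi_N(y+tb_j)\ge u+t\mathbf 1_j$, and hence $q(\pi_N(y+tb_j))\ge q(u)+h\mathbf 1_j$. By (4.2),
$$V_n(y+tb_j)-V_n(y)\ge t\,d_j(u)/r_j.$$
Furthermore,
$$\mathbb P\big(r_j>2n\,d_j(u)\text{ for all }j\big)=\prod_j\big(1-2n\,d_j(u)\big)^+\le\exp(-n).$$

By Fubini's theorem we can therefore fix $\zeta$ so that, outside a subset of $C$ of measure at most $\exp(-n)$, every $y\in C$ admits $b\in B$ and $t>0$ with $V_n(y+tb)\ge V_n(y)+t/(2n)$.

Finally, put $s:=-\sum_n2n^2V_n$. This function is bounded, Borel and nonincreasing. By the Borel–Cantelli lemma, for almost every $y\in C$ and all large $n$ there are $b\in B$ and $t>0$ with
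$$s(y+tb)\le s(y)-nt<s(y)-n\,p(tb).$$
By (2.3), $p$ is not $\mu$-exact. $\square$

Theorems 3.3 and 4.2 leave one case without a full criterion, that of a nonhomogeneous term together with a prescribed non-Gaussian measure.

## 5. Optimality conditions

We close by combining Theorem 2.3 with a Fermat rule, following the scheme of [3]. Let $X$ be a separable Banach space, $M\subset X$ a nonempty closed set, and $f:X\to Y$ a continuous map. Assume that $\ell\in Y^*$ is strictly positive on $K\setminus\{0\}$, so that $K$ is pointed.

A point $\bar x\in M$ is a *local (strong) Pareto minimum* if $f(x)\le f(\bar x)$ implies $f(x)=f(\bar x)$ for all $x\in M$ near $\bar x$. Consider the classical scalarization [19]
$$(\mathcal Q_y)\qquad\min \ell(f(x))\quad\text{such that }x\in M,\ f(x)\le y.$$
Its local solutions are local Pareto minima. Conversely, each local Pareto minimum $\bar x$ is a local solution for $y=f(\bar x)$.

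For $e\in K\setminus\{0\}$, let $Y_e$ be the space of vectors $z$ for which the norm $\|z\|_e:=\max\{\tau_e(z),\tau_e(-z)\}$ is finite. We write $\partial$ and $N(M,\cdot)$ for the Mordukhovich subdifferential and normal cone [20].

**Theorem 5.1.** *In this setting, for every $e\in K\setminus\{0\}$ there is an $e$-null set $E$ such that the following hold whenever $y\notin E$ and $\bar x$ is a local solution of $(\mathcal Q_y)$.*

*(i) There is $\rho>0$ such that, for all $x\in M$ near $\bar x$,*
$$\ell(f(\bar x)-f(x))\le\rho\,\tau_e(f(x)-f(\bar x)).$$

*(ii) Suppose in addition that $X$ is Asplund, and that $f-f(\bar x)$ maps a neighborhood of $\bar x$ into $Y_e$ and is strictly Fréchet differentiable at $\bar x$ for the norm $\|\cdot\|_e$, with derivative $A$. Then there is $y^*\in Y_e^*$ such that*
$$0\in A^*y^*+N(M,\bar x),\qquad y^*(k)\ge\ell(k)>0\ \text{ for all }k\in(K\cap Y_e)\setminus\{0\}.$$

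**Proof.** Consider the closed balls $D$ with rational radius and center in a fixed countable dense set that meet $M$ and on which $\ell\circ f$ is bounded below. Apply Theorem 2.3(i) to each problem $(M\cap D,\ell\circ f,f)$, and let $E$ be the union of the exceptional sets.

A local solution $\bar x$ of $(\mathcal Q_y)$ lies in the interior of one such ball on which it is a global solution. If $y\notin E$, it follows that, for some $\rho>0$,
$$\ell(f(x))+\rho\,\tau_e(f(x)-y)\ge\ell(f(\bar x))\qquad(x\in M\cap D).$$
Since $f(\bar x)\le y$ and $\tau_e$ is nondecreasing, this proves (i).

For (ii), put $F:=f-f(\bar x)$ and $\phi:=\ell+\rho\tau_e$. The function $\phi$ is sublinear and Lipschitz on $Y_e$, so it extends to the completion of that space. By (i), $\bar x$ is a local minimum on $M$ of $\phi\circ F$, which is Lipschitz near $\bar x$. The Fermat rule and the sum rule [20, Proposition 1.114 and Theorem 3.36] give
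$$0\in\partial(\phi\circ F)(\bar x)+N(M,\bar x).$$

The Mordukhovich subdifferential is contained in Clarke's. Hence the chain rule [1, Theorem 2.3.10] yields $\partial(\phi\circ F)(\bar x)\subset A^*\partial\phi(0)$, where $\partial\phi(0)$ is the convex subdifferential. Finally, if $y^*\in\partial\phi(0)$ and $k\in K\cap Y_e$, then $-y^*(k)\le\phi(-k)=-\ell(k)$. $\square$

Theorem 5.1 uses no constraint qualification and none of the normal compactness assumptions found, for instance, in [21]. In exchange, it excludes an $e$-null set of levels $y$, and both the differentiability of $f$ and the continuity of the multiplier refer to the norm $\|\cdot\|_e$.
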